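\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\title{Multistage Stochastic Assignment Games\\ with Cores of Bounded Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an unweighted assignment game whose graph changes $k$ times, following an arbitrary random process that is accessible through a conditional sampling oracle. A core element must be chosen in every stage, and the aim is to minimize the expected weighted loss of the players. The standard sampling bounds for this problem are exponential in $k$.

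Suppose that the cores, restricted to the players whose losses count, have dimension bounded by a constant. We show that the optimum can then be attained up to an additive error $\eps$ in time \emph{quasi-polynomial} in $k$, $1/\eps$ and the total weight, and polynomial in the size of a scenario.

This follows from a general theorem. It gives a quasi-polynomial bound for every control problem with bounded costs, a constant number of controlled states, and noise that the decisions do not influence. For optimal stopping with payoffs in $[0,1]$ we obtain $(k/\eps)^{O(\log(1/\eps))}$ samples. The earlier bounds known to us for arbitrary processes are exponential in $k$ or in a power of $1/\eps$, even in this special case.
\end{abstract}

\section{Introduction}

In the (unweighted) \emph{assignment game}, the players are the vertices of a bipartite graph $G=(V,E)$, and a coalition earns the size of a largest matching among its members. The \emph{core} consists of the divisions of the total value $\nu(G)$ on which no coalition can improve. By a theorem of Shapley and Shubik~\cite{SS},
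\[
\core(G)=\Big\{y\in[0,1]^V:\ y_u+y_v\ge 1\ \ \forall uv\in E,\ \ \sum_{v\in V}y_v=\nu(G)\Big\}.
\]

Sanit\`a and Verberk~\cite{SV} asked how to select core elements so that the players lose little when the graph changes. They treated one random change, and any number of changes known in advance. For one change drawn from a sampling oracle, they showed that the optimal value is \#P-hard to compute, and that sample average approximation reaches additive error $\eps$ in time polynomial in the input size, the weights and $1/\eps$. We consider the case in which the changes are both many and random.

The uncertainty is described by a \emph{scenario tree}. This is a finite rooted tree of arbitrary size, with all leaves at depth $k\ge1$, in which each inner node has a probability distribution on its children. A node at depth $t$ records everything observed up to stage $t$, so any dependence between stages is allowed. The tree is not part of the input. We have a \emph{sampling oracle} that, given a node, returns a random child of it.

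Each node at depth $t$ determines a graph $G_t=(V_t,E_t)$. As in~\cite{SV}, a player is on the same side of the bipartition in all graphs. A \emph{policy} selects $y^t\in\core(G_t)$ knowing only the node at depth $t$. Given weights $\lambda^t_v\ge0$, the multistage stochastic assignment game is
\begin{equation}\tag{MSAG}\label{msag}
\min_{\text{policies}}\ \E\Big[\sum_{t=1}^k\ \sum_{v\in V_{t-1}\cap V_t}\lambda^t_v\,[y^{t-1}_v-y^t_v]^+\Big],
\end{equation}
where $[x]^+=\max\{x,0\}$. The model of~\cite{SV} is the case $k=1$.

Let $\Lambda=\max_t\sum_v\lambda^t_v$, and let $W$ be the set of players with a positive weight in some stage. The \emph{core dimension} of an instance is the largest dimension, over all nodes, of the projection of $\core(G_t)$ to the coordinates in $W\cap V_t$. It is at most $|W|$ for all graphs, and the hardness result of~\cite{SV} already holds for $|W|=1$. It can also be small when every player counts. If $G_t$ is connected and each edge lies in a perfect matching, as in a connected regular bipartite graph, then all edge constraints are tight and the core is a segment.

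For general multistage problems, the known bounds for sample average approximation and related methods are exponential in $k$~\cite{KMN,LZ,Sh,SwSh}. Polynomial dependence on $k$ is known for independent stages and fixed dimension~\cite{Le}, and efficient algorithms exist for metrical task systems driven by a small Markov chain~\cite{CT}. For arbitrary processes, Cetin, Chen and Goldberg~\cite{CCG} and Zhang and Jaillet~\cite{ZJ} solve classes of convex problems with error $\eps k$, using $\exp(\mathrm{poly}(1/\eps))$ samples per decision. They need no bound on the dimension, but for constant total error their bounds are again exponential in $k$.

The closest work is that of Chen and Goldberg~\cite{CG} on optimal stopping with payoffs in $[0,1]$. They reach total error $\eps$ with $O(1/\eps)$ nested conditional expectations, and hence with $\exp(O(\eps^{-2}))\,k^{O(1/\eps)}$ samples. Their method has been extended to a constant number of stops (see the discussion in~\cite{CCG}).

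\paragraph{Our results.}
We work with \emph{switching problems}, in which a controller moves between $s$ states at bounded random costs. The dynamic program for such a problem nests $k$ conditional expectations. In Section~\ref{sec:nested} we prove that, for fixed $s$ and costs in $[-1,1]$, a nesting depth polylogarithmic in $k/\eps$ is enough for error $\eps$.

In Section~\ref{sec:implicit} we turn this into a policy that uses quasi-polynomially many samples, whatever the size of the scenario tree. For optimal stopping with payoffs in $[0,1]$, the depth drops from $O(1/\eps)$ to $O(\log(1/\eps))$, and the number of samples to $(k/\eps)^{O(\log(1/\eps))}$.

In Section~\ref{sec:games} we return to~\eqref{msag}. By integrality, an instance of core dimension $d$ is a switching problem with $2^d$ states. For every fixed $d$, we thus reach additive error $\eps$ with a number of samples quasi-polynomial in $k\Lambda/\eps$.

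The power of the logarithm in our bound grows exponentially with $d$. We do not settle the case of unbounded core dimension, nor whether polynomial time is possible for fixed $d$.

Several ingredients have precedents. Repeatedly subtracting a dual solution is the approach of~\cite{CG}; our subtraction step shrinks the error by a constant factor, for any number of states. Improving a policy by nested simulation appears in~\cite{KS}, and our doubling of prices is inspired by parallel packing algorithms~\cite{LN}. Evaluating a computation on a huge tree only where it is needed follows~\cite{CCG,KMN,ZJ}.

\subsection{Preliminaries}

Throughout, $K=k+1$ and $[s]=\{1,\dots,s\}$. A quantity is \emph{known at time $t$} if it is a function of the node at depth $t$, and $\E_t$ is the expectation conditioned on that node. Arithmetic operations and comparisons have unit cost. Constants in $O(\cdot)$ may depend on $s$ or $d$.

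A \emph{closed instance} of the switching problem has costs $c_t(i,j)$, known at time $t$, for moving from state $i\in[s]$ to state $j\in[s]$ at time $t=0,\dots,k$. Its \emph{value} $J$ is given by
\[
J_{k+1}=0,\qquad J_t(i)=\min_{j}\{c_t(i,j)+\E_tJ_{t+1}(j)\}.
\]
A \emph{route} from $(t_0,i_0)$ is a sequence of states $x_t$, $t\ge t_0$, with $x_t$ known at time $t$. We put $x_{t_0-1}=i_0$, $c_t(x)=c_t(x_{t-1},x_t)$ and $\cost(x)=\sum_{t\ge t_0}c_t(x)$. Then $J_{t_0}(i_0)$ is the minimum of $\E_{t_0}\cost(x)$. Replacing $c_k(i,j)$ by $\min_{j'}c_k(i,j')$ does not change $J$. When computing $J$, we may therefore assume that all routes end in $x_k=1$.

In an \emph{open instance} the controller may also stop in state $i$ at time $t$, at a cost $g_t(i)$ known at time $t$, and must stop by time $k$. The value is
\[
J_k=g_k,\qquad J_t(i)=\min\Big\{g_t(i),\ \min_{j}\{c_t(i,j)+\E_tJ_{t+1}(j)\}\Big\}.
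\]
Optimal stopping is the open instance with $s=1$ and $c=0$.

The \emph{regret} of an action is its term in the minimum, minus $J_t(i)$. By telescoping, the expected cost of any policy exceeds the value by the expected sum of its regrets. A \emph{rule} prescribes an action for each node and state. It is \emph{$\eps$-optimal} if its expected cost is within $\eps$ of the value from every node and state.

\section{Nested Expectations}\label{sec:nested}

We first describe algorithms that run on the entire scenario tree. A \emph{nested algorithm} keeps a list of numbers, called labels, at every node. Initially these are the costs. At any moment, a node may compute new labels from its own labels and those of its ancestors. Information about the future is obtained in \emph{rounds}. In a round, the algorithm specifies for each $t$ some functions $F$ of the labels along a whole root-to-leaf path, with values in $[-B,B]$, and a tolerance $\zeta$. Each node at depth $t$ then receives, for each $F$, a number within $\zeta$ of $\E_tF$. The algorithm must be correct for every choice of these errors. It has \emph{size} at most $P$ if, in each round, $P$ bounds the ratio $B/\zeta$, the number of functions, and the number of operations needed to evaluate them on one path and to update one node.

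A nested algorithm \emph{solves} an instance to accuracy $\eps$ if its final labels give an $\eps$-optimal rule, and give $J_t(i)$ and $\E_tJ_{t+1}(i)$ within $\eps$ at every node. It is enough to approximate $J$ within $\eps/(4K)$. One more round then gives $\E_tJ_{t+1}$ within $\eps/(2K)$, and the action that looks best has regret at most $\eps/K$. In the proofs below we therefore only approximate $J$.

For costs in $[-C,C]$ and $0<\eps\le C$, we call $N=KC/\eps$ the \emph{parameter} of the task.

\begin{theorem}\label{thm:nested}
Fix $s$. There are nested algorithms of size $N^{O(1)}$ that solve closed instances with $s$ states in $O(\log^{4s-4}N)$ rounds, and open instances with $s$ states in $O(\log^{4s-3}N)$ rounds.
\end{theorem}

The proof alternates two reductions. A closed instance reduces to open instances with one state fewer, and an open instance reduces to closed instances with the same number of states. Independent tasks can share their rounds. A \emph{batch} is a collection of $N^{O(1)}$ tasks, each with parameter $N^{O(1)}$, that are solved side by side. When we define an auxiliary instance only from some time on, its earlier costs are zero.

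\subsection{Closed Instances}

We improve a route by adding detours to it. A detour avoids the route, so it has only $s-1$ states available. The difficulty is that one detour may block many others. We deal with this by charging a price for time.

\begin{lemma}\label{lem:closed}
For $s\ge2$, a closed instance with $s$ states can be solved with $O(\log^3N)$ batches of open instances with $s-1$ states, and $O(\log^2N)$ further rounds.
\end{lemma}

\begin{proof}
Let $\eta=\eps/(20KN)$ and $R=\lceil\log_2(2KC/\eta)\rceil=O(\log N)$. We treat all starting pairs $(t_0,i_0)$ side by side. Fix one, and write $\E$ for $\E_{t_0}$. Let $z$ be a route from $(t_0,i_0)$, with gap $\Delta(z)=\E\,\cost(z)-J_{t_0}(i_0)$. We will construct a route $z'$ with
\begin{equation}\label{eq:gap}
\Delta(z')\le\Big(1-\frac1R\Big)\Delta(z)+\frac{(3K+2R)\eta}{R}.
\end{equation}

For $t_0\le t<k$, a \emph{detour at $t$} is a route $x$ from $(t,z_{t-1})$ with $x_t\ne z_t$, followed until the first time $\tau>t$ with $x_\tau=z_\tau$. It \emph{occupies} the times $t,\dots,\tau$. Given prices $w_u\ge0$ known at time $u$, its \emph{net cost} is
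\[
\sum_{u=t}^{\tau}\big(c_u(x)-c_u(z)+w_u\big).
\]
Let $D_t$ be the smallest conditional expectation, at time $t$, of the net cost of a detour at $t$. Raising prices cannot decrease $D_t$.

To find detours, consider the open instance whose states at time $u$ are $[s]\setminus\{z_{u-1}\}$, numbered in increasing order. Moving from $i$ to $j\ne z_u$ costs $c_u(i,j)-c_u(z)+w_u$. Stopping costs the same expression with $j=z_u$. If $U$ is the value of this instance, then
\[
D_t=\min_{j\ne z_t}\{c_t(z_{t-1},j)-c_t(z)+w_t+\E_tU_{t+1}(j)\}.
\]
We solve it to accuracy $\eta/2$. This gives an estimate $\widetilde D_t$ of the minimum, and a detour that starts with the minimizing $j$ and then follows the computed rule. Both $D_t$ and the expected net cost of this detour are within $\eta$ of $\widetilde D_t$.

Start with $w_t=\eta$ for all $t\ge t_0$, and make $R$ passes. In pass $\ell$, solve the open instance for the current prices and define a route $x^\ell$ from $(t_0,i_0)$ as follows. Whenever $x^\ell_{t-1}=z_{t-1}$, it takes the computed detour at $t$ if $t<k$ and $\widetilde D_t\le-\eta$, and otherwise moves to $z_t$. At the end of the pass, double $w_t$ at every time occupied by a detour of $x^\ell$. Whether $t$ is occupied is known at time $t$, so the same is true of the new price. The prices used in the passes are at most $2^{R-1}\eta\le2KC$, so all these instances have parameter $N^{O(1)}$.

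Every detour that is taken has nonpositive expected net cost when it starts. Hence $\E[\cost(z)-\cost(x^\ell)]$ is at least the expected total price of the occupied times. That total equals the increase of $\sum_tw_t$ in pass $\ell$. The final prices $w^*$ therefore satisfy
\begin{equation}\label{eq:prices}
\E\sum_tw^*_t\le K\eta+\sum_{\ell=1}^R\E[\cost(z)-\cost(x^\ell)].
\end{equation}

Under $w^*$ we have $D_t\ge-2\eta$ at every node. Indeed, if $t$ was unoccupied in some pass, then $\widetilde D_t>-\eta$ in that pass, and prices have only grown since. If $t$ was occupied in every pass, then $w^*_t=2^R\eta\ge2KC$, and no detour at $t$ has negative net cost.

An optimal route differs from $z$ by at most $K$ detours, which occupy disjoint sets of times. Each has expected net cost at least $-2\eta$ when it starts. Summing gives $\Delta(z)\le\E\sum_tw^*_t+2K\eta$. By~\eqref{eq:prices}, some $x^\ell$ improves on $z$ by at least $(\Delta(z)-3K\eta)/R$. In one round we estimate every $\E\,\cost(x^\ell)$ within $\eta$, and we let $z'$ be the route with the smallest estimate. This choice is made at time $t_0$ and loses at most $2\eta$, which proves~\eqref{eq:gap}.

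Any initial route has gap at most $2KC\le2^R\eta$. After $R^2$ applications of~\eqref{eq:gap}, the gap is at most $(3K+2R+1)\eta$. A last round estimates the cost of the route within $\eta$. The total error is at most $(3K+2R+2)\eta\le\eps$, and we have used $R^3$ batches.
\end{proof}

\subsection{Open Instances}

An open instance becomes closed if we add a state for having stopped, but that would undo the progress of Lemma~\ref{lem:closed}. Instead we send a controller who stops onto a fixed route, and refund what it will pay there. This gives a lower bound on the value. The bound may be poor, because refunds can be collected repeatedly. We repair it by cancelling all refunds from a suitable time on.

A \emph{subsolution} of an open instance is a family $\varphi_t(i)$, known at time $t$, such that
\begin{equation}\label{eq:sub}
\varphi_t(i)\le g_t(i)\quad(t\le k),\qquad
\varphi_t(i)\le c_t(i,j)+\E_t\varphi_{t+1}(j)\quad(t<k)
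\end{equation}
for all $i,j$. We fix the constants $\rho=1/100$, $\kappa=6\rho$ and $\gamma=\rho/2$.

\begin{lemma}\label{lem:step}
Consider an open instance with $s$ states and costs in $[0,1]$, and let $0<\eta\le10^{-5}/K$. We can compute, within $\eta$, a subsolution $\varphi\ge0$ with $J-\varphi\le1-\gamma$ at every node and state. This takes three successive sets of $sK$ closed instances with $s$ states and costs in $[-1,1]$, each solved to accuracy $\eta$.
\end{lemma}

\begin{proof}
Again we treat all starting pairs side by side. Fix $(t_0,i_0)$. Probabilities and expectations are conditioned on the node at depth $t_0$.

The first closed instance has costs $\hat c_t=\min\{c_t,\rho\}$ for $t<k$, and $\hat c_k=0$. Let $A$ be its value. Let $z$ be the route from $(t_0,i_0)$ that follows the computed $\eta$-optimal rule, with $z_k=1$.

A \emph{refund} is a sequence $\rho=r_{t_0}\ge\dots\ge r_{k+1}=0$ in which $r_{t+1}$ is known at time $t$. It defines a closed instance $I(r)$, with the following actions in state $i$ at time $t\ge t_0$:
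\begin{itemize}
\item \emph{move}, if $t<k$: go to any state $j$ at cost $c_t(i,j)$;
\item \emph{wait}, if $i=z_{t-1}$: go to $z_t$ at cost $r_t-r_{t+1}$;
\item \emph{quit}: go to $z_t$ at cost $\kappa-r_{t+1}$;
\item \emph{exit}, if $g_t(i)<\kappa$: go to $z_t$ at cost $-r_{t+1}$.
\end{itemize}
The cost of a transition is that of the cheapest action realizing it, and we regard a route as a sequence of actions. Only exits can have negative cost. Let $Y^r$ be the value of $I(r)$.

\begin{claim}\label{cl:sub}
For every refund $r$, the family $Y^r$ satisfies~\eqref{eq:sub} for $t\ge t_0$.
\end{claim}
\begin{proof}
The moves give the second inequality. Waiting until the end shows $Y^r_{t+1}(z_t)\le r_{t+1}$. Quitting therefore gives $Y^r_t(i)\le\kappa$. If $g_t(i)<\kappa$, exiting gives $Y^r_t(i)\le0$. In both cases $Y^r_t(i)\le g_t(i)$.
\end{proof}

For $t_0\le t\le k$ put
\[
b_t=\rho-\sum_{u=t_0}^{t-1}\hat c_u(z),\qquad r_t=[b_t]^+,
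\]
and let $r_{k+1}=0$. The second closed instance is $I(r)$. Let $x$ be the computed $\eta$-optimal route from $(t_0,i_0)$. We modify $x$ so that it waits forever as soon as $x_{t-1}=z_{t-1}$ and $r_t=0$. This does not increase its cost, since from then on waiting is free and all costs are nonnegative.

Let $\sigma$ be the first time at which $x$ exits, with $\sigma=\infty$ if it never does. Put $r'_t=r_t$ for $t\le\sigma$, and $r'_t=0$ for $t>\sigma$. The event $\sigma\le t$ is known at time $t$, so $r'$ is a refund. The third closed instance is $I(r')$.

\begin{claim}\label{cl:high}
If $J_{t_0}(i_0)>1-\rho$, then $Y^{r'}_{t_0}(i_0)\ge\gamma$.
\end{claim}
\begin{proof}
Let $p$ be the probability that $\sigma<\infty$, and let $q$ be the probability that $x$ quits at some time $t<\sigma$. For a route $x'$ from $(t_0,i_0)$, let $\Phi(x')$ be the expected cost in $I(r)$ of its actions at times $t<\sigma$. Here $\sigma$ is always the time defined by $x$.

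We first compare $x$ with two other routes. The first waits up to and including time $\sigma$. The second follows $x'$ before $\sigma$ and quits at $\sigma$. If $\sigma<\infty$, both are then in the state $z_\sigma=x_\sigma$, and we let them continue as $x$ does. The continuation and the term $-r_{\sigma+1}$ are common to all three routes. Since $x$ is $\eta$-optimal,
\begin{equation}\label{eq:upper}
\Phi(x)\le\rho+\eta,\qquad \Phi(x)\le\Phi(x')+\kappa p+\eta\quad\text{for every }x'.
\end{equation}

Next we bound $\Phi(x)$ from below. Put $h_{k+1}=0$ and
\[
h_t(i)=[\,b_t+A_t(i)-A_t(z_{t-1})\,]^+\qquad(t_0\le t\le k).
\]
Then $h_t(z_{t-1})=r_t$. Since $\hat c$ lies in $[0,\rho]$, the values $A_t(i)$ at one node differ by at most $\rho$, so $0\le h\le2\rho$. For $t<k$ we have
\[
A_t(i)\le c_t(i,j)+\E_tA_{t+1}(j),\qquad
A_t(z_{t-1})\ge\hat c_t(z)+\E_tA_{t+1}(z_t)-\eta,
\]
where the second inequality holds because $z$ follows an $\eta$-optimal rule. Together with $c\ge0$, these imply $h_t(i)\le c_t(i,j)+\E_th_{t+1}(j)+\eta$. Consider the quantity
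\[
(\text{cost of the action of $x$ at time $t$})+\E_th_{t+1}(x_t)-h_t(x_{t-1}).
\]
It is at least $-\eta$ for a move, zero for a wait, and at least $\kappa-2\rho=4\rho$ for a quit. We sum it over $t<\sigma$ and take expectations. The terms with $h$ telescope. The first of them is $h_{t_0}(i_0)=\rho$. The last is at most $2\rho$ if $\sigma<\infty$, and zero otherwise. Thus
\begin{equation}\label{eq:lower}
\Phi(x)\ge\rho+4\rho q-2\rho p-K\eta.
\end{equation}
Note that $(K+1)\eta\le2\cdot10^{-5}$. Hence~\eqref{eq:upper} and~\eqref{eq:lower} give $q\le p/2+0.0005$.

We now use the assumption on $J$ to show that $p$ is small. Let $\tau$ be the first time $t$ at which $x$ exits, quits, or waits with $r_{t+1}=0$. Every action at time $k$ is of one of these kinds, so $\tau\le\min\{\sigma,k\}$. If $x$ waits at a time $t<\tau$, then $r_{t+1}>0$. In that case $r_t-r_{t+1}=\hat c_t(z)<\rho$, so the wait costs exactly $c_t(z)$.

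In the open instance we can therefore follow $x$ before time $\tau$, at the same cost, and stop at $\tau$. The expected cost of the moves is at most $\Phi(x)$, because no action of $x$ before $\sigma$ has negative cost. With probability at least $p-q$, the route $x$ exits without having quit before. On this event $\tau=\sigma$, because $x$ never exits after a wait with $r_{t+1}=0$. Stopping costs less than $\kappa$ on this event, and at most $1$ otherwise. Hence
\[
1-\rho<J_{t_0}(i_0)\le\rho+\eta+1-(1-\kappa)(p-q).
\]
It follows that $p-q\le0.022$, and so $p\le0.045<1/20$.

The costs of $I(r')$ agree with those of $I(r)$ before $\sigma$, and are nonnegative from $\sigma$ on. By~\eqref{eq:upper} and~\eqref{eq:lower},
\[
Y^{r'}_{t_0}(i_0)\ \ge\ \min_{x'}\Phi(x')\ \ge\ \Phi(x)-\kappa p-\eta\ \ge\ \rho-8\rho p-(K+1)\eta\ \ge\ \rho/2.\qedhere
\]
\end{proof}

Let $\varphi_t(i)$ be the maximum of $0$ and of the values $Y^{r'}_t(i)$, over all starting pairs $(t_0,i_0)$ with $t_0\le t$. We know it within $\eta$. Every term in this maximum satisfies~\eqref{eq:sub} at time $t$, by Claim~\ref{cl:sub} and because the costs are nonnegative. Every term also occurs in the maximum at time $t+1$. So $\varphi$ is a subsolution. Where $J\le1-\rho$, the bound $J-\varphi\le1-\gamma$ follows from $\varphi\ge0$. Elsewhere it follows from $J\le g\le1$ and Claim~\ref{cl:high}.
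\end{proof}

\begin{lemma}\label{lem:open}
An open instance with $s$ states can be solved with $O(\log N)$ batches of closed instances with $s$ states, and $O(\log N)$ further rounds. If its costs lie in $[0,1]$ and $\eps\le1/2$, then $O(\log(1/\eps))$ batches and further rounds suffice to approximate $J$ within $\eps$.
\end{lemma}

\begin{proof}
Suppose first that the costs lie in $[0,1]$, and take $\varphi$ and its estimate $\widetilde\varphi$ from Lemma~\ref{lem:step}. The reduced costs
\[
c_t(i,j)+\E_t\varphi_{t+1}(j)-\varphi_t(i)\qquad\text{and}\qquad g_t(i)-\varphi_t(i)
\]
are nonnegative. By backward induction they have value $J-\varphi$, which lies in $[0,1-\gamma]$. Capping all of them at $1-\gamma$ does not change this value, since a capped action still has a term of at least $1-\gamma$ in the recursion.

One more round gives the reduced costs within $3\eta$. We truncate these estimates to $[0,1-\gamma]$, and let $J'$ be the value of the resulting instance. A policy pays at most $K$ costs, so
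\[
|J-\widetilde\varphi-J'|\le3K\eta+\eta\le4K\eta.
\]

By scaling, one such step replaces costs in $[0,\delta]$ by costs in $[0,(1-\gamma)\delta]$, with error at most $4K\eta\delta$. Starting from costs in $[0,\delta_0]$, we make $\lceil\gamma^{-1}\ln(2\delta_0/\eps)\rceil$ steps with
\[
\eta=\min\{10^{-5}/K,\ \gamma\eps/(8K\delta_0)\},
\]
and output the sum of the rescaled estimates $\widetilde\varphi$. The errors add up to at most $4K\eta\delta_0/\gamma\le\eps/2$, and the last instance has value in $[0,\eps/2]$. The case $\delta_0=1$ is the second statement.

For costs in $[-C,C]$, add $C$ to every $c_t$ and $(K-t)C$ to every $g_t$. This increases $J_t$ by exactly $(K-t)C$, and the new costs lie in $[0,\delta_0]$ for $\delta_0=(K+1)C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
A closed instance with one state has $J_t=\E_t\sum_{u\ge t}c_u(1,1)$, and is solved in $O(1)$ rounds. From there we apply Lemmas~\ref{lem:open} and~\ref{lem:closed} alternately. The former multiplies the number of rounds by $O(\log N)$. The latter multiplies it by $O(\log^3N)$ and adds a state. The recursion has at most $2s$ levels, so all parameters, and the number of instances solved side by side, remain $N^{O(1)}$. Every function whose expectation we take is a label or a sum of at most $K$ labels, with $B/\zeta=N^{O(1)}$. Hence the size is $N^{O(1)}$.
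\end{proof}

\section{Implicit Distribution}\label{sec:implicit}

We now assume that the scenario tree is given by a sampling oracle, and that the costs at a node can be read from that node.

\begin{theorem}\label{thm:sampling}
Fix $s$. Consider a switching problem with $s$ states and costs in $[-C,C]$. Let $0<\eps\le C$ and $N=KC/\eps$. There is a randomized policy whose expected cost from any initial state $i$ is at most $J_0(i)+\eps$. The number of oracle calls and operations per decision is $\exp(O(\log^{4s-3}N))$ for a closed instance, and $\exp(O(\log^{4s-2}N))$ for an open instance.
\end{theorem}

A decision depends on the labels of a single node. The next lemma shows that these can be found by exploring a small part of the tree.

\begin{lemma}\label{lem:local}
Consider a nested algorithm of size $P$ with $m\ge1$ rounds, and let $\beta\in(0,1)$. Suppose that $K$, $P$, $m$ and $1/\beta$ are all $N^{O(1)}$. Given a node $a$, we can use $N^{O(m)}$ oracle calls and operations to compute labels that, with probability at least $1-\beta$, are the final labels of $a$ in some valid execution.
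\end{lemma}

\begin{proof}
For every node and every round, imagine $M$ root-to-leaf paths drawn from the distribution conditioned on that node, all independently. In the \emph{ideal execution}, a node receives the average of $F$ over its $M$ paths if this average is within $\zeta$ of $\E_tF$. Otherwise we call the average \emph{bad}, and the node receives $\E_tF$ itself. This execution is always valid. By Hoeffding's inequality, conditioned on the earlier rounds, a given average is bad with probability at most $2\exp(-M/(2P^2))$.

Let $S_m$ consist of $a$ and its ancestors. Let $S_{j-1}$ consist of all nodes on the paths drawn in round $j$ for the nodes of $S_j$. These sets are closed under taking ancestors, and $|S_j|\le K(MK)^{m-j}$. We generate them with the oracle, identifying equal nodes. Then, for $j=1,\dots,m$, we carry out round $j$ on $S_j$, always using the averages. This requires only earlier labels of nodes in $S_{j-1}$.

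The result agrees with the ideal execution unless, for some $j$, a node of $S_j$ has a bad average in round $j$. The set $S_j$ depends only on the paths of the rounds after $j$. Whether an average of round $j$ is bad depends only on the paths of the rounds up to $j$. By independence and a union bound, the probability of disagreement is at most
\[
2mPK(MK)^m\exp(-M/(2P^2)),
\]
which is below $\beta$ for some $M=N^{O(1)}$. If the simulation exceeds its operation bound or meets an undefined step, we return arbitrary labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
At each stage, apply Lemma~\ref{lem:local} at the current node, with fresh samples. Use the algorithm of Theorem~\ref{thm:nested} with accuracy $\eps/(4K)$, and let $\beta=\eps/(4K^2C)$. Take the action that looks best. Its regret is at most $\eps/(2K)$ if the simulation succeeds, and at most $2KC$ in any case. The expected sum of the regrets is at most $\eps/2+2K^2C\beta=\eps$. The cost of a decision is $N^{O(m)}$, where $m$ is the number of rounds in Theorem~\ref{thm:nested}.
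\end{proof}

For optimal stopping, the number of rounds does not depend on $k$.

\begin{corollary}
For optimal stopping with costs $g_t\in[0,1]$ and $0<\eps\le1/2$, there is a randomized policy with expected cost at most $J_0+\eps$ that uses $(K/\eps)^{O(\log(1/\eps))}$ oracle calls and operations.
\end{corollary}

\begin{proof}
Closed instances with one state take $O(1)$ rounds. By the second part of Lemma~\ref{lem:open}, $O(\log(1/\eps))$ rounds therefore give an estimate $\widetilde J$ within $\eps/3$ of $J$. At each stage we evaluate it by Lemma~\ref{lem:local} with $\beta=\eps/(3K)$. We stop if $g_t\le\widetilde J_t+\eps/3$ or $t=k$.

Suppose the estimate is correct. If we continue, then $g_t>J_t$, so continuing has no regret. If we stop, which happens once, the regret is at most $2\eps/3$. Failed estimates add at most $K\beta=\eps/3$ in expectation.
\end{proof}

\section{Assignment Games}\label{sec:games}

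\begin{theorem}\label{thm:games}
Fix $d$. Consider an instance of~\eqref{msag} with core dimension at most $d$, given by a sampling oracle, and let $0<\eps\le\Lambda$. There is a randomized policy that selects an integral core element in every stage, and whose expected loss is at most the optimum plus $\eps$. Each decision uses
\[
\exp\Big(O\big(\log^{c}((k+1)\Lambda/\eps)\big)\Big),\qquad c=2^{d+2}-3,
\]
oracle calls. The running time has the same bound, multiplied by a polynomial in the encoding lengths of $\lambda$ and of a node.
\end{theorem}

The link with switching problems is integrality. Sanit\`a and Verberk~\cite{SV} proved it when the scenario tree is a star or a path. For a general tree we use standard threshold rounding (see, e.g.,~\cite{BTV}).

\begin{lemma}\label{lem:integral}
Problem~\eqref{msag} has an optimal policy in which every $y^t$ is the indicator vector of a minimum vertex cover.
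\end{lemma}

\begin{proof}
Take an optimal policy, and draw one uniform $\theta\in(0,1)$ for the whole tree. On the first side of the bipartition, round $y^t_v$ to $1$ if $y^t_v\ge\theta$. On the second side, round it to $1$ if $y^t_v>1-\theta$. Round all other coordinates to $0$.

Let $uv$ be an edge with $u$ on the first side. If $y^t_u<\theta$, then $y^t_v>1-\theta$, so we obtain a vertex cover. Its size is at least $\nu(G_t)$ and has expectation $\nu(G_t)$. Since the tree is finite, almost surely all these covers are minimum. A player has the same uniformly distributed threshold in all stages. Her rounded payoff therefore drops from $1$ to $0$ at stage $t$ with probability $[y^{t-1}_v-y^t_v]^+$. The expected loss is unchanged, so some $\theta$ gives an optimal integral policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Call the restriction of an integral element of $\core(G_t)$ to $W\cap V_t$ a \emph{pattern} of $G_t$. The patterns are $0/1$ vectors in an affine space of dimension at most $d$. A point of such a space is determined by at most $d$ of its coordinates, so there are at most $s=2^d$ patterns.

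The rounding in Lemma~\ref{lem:integral} leaves integral coordinates unchanged. Hence a partial $0/1$ assignment extends to an integral core element if and only if it extends to a core element, and a linear program decides the latter. By fixing the coordinates in $W\cap V_t$ one at a time, we list all patterns in polynomial time. We extend each of them to a minimum vertex cover in the same way. We order the patterns lexicographically, and repeat the last one until there are exactly $s$.

Define a closed instance by $c_0=0$ and, for $t\ge1$, by letting $c_t(i,j)$ be the weighted loss from pattern $i$ of $G_{t-1}$ to pattern $j$ of $G_t$. These costs are known at time $t$ and lie in $[0,\Lambda]$. The loss of an integral policy depends only on its patterns. By Lemma~\ref{lem:integral}, the value of this instance is thus the optimum of~\eqref{msag}. Theorem~\ref{thm:sampling} with $C=\Lambda$ completes the proof.
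\end{proof}

The same proof applies when the loss $[y^{t-1}_v-y^t_v]^+$ is replaced by $|y^{t-1}_v-y^t_v|$, since the rounding also preserves this quantity in expectation. Under the same bound on the core dimension, Theorem~\ref{thm:games} therefore covers the stochastic version of the multistage minimum vertex cover problem considered in~\cite{SV}.

\begin{thebibliography}{99}
\bibitem{BTV} D.~Bertsimas, C.-P.~Teo and R.~Vohra. On dependent randomized rounding algorithms. \emph{Operations Research Letters} 24, 1999.
\bibitem{CCG} S.~Cetin, Y.~Chen and D.~A.~Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
\bibitem{CG} Y.~Chen and D.~A.~Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
\bibitem{CT} C.~Coester and A.~Tudose. Markov metrical task systems. arXiv:2611.37867.
\bibitem{KMN} M.~Kearns, Y.~Mansour and A.~Y.~Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49, 2002.
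\bibitem{KS} A.~Kolodko and J.~Schoenmakers. Iterative construction of the optimal Bermudan stopping time. \emph{Finance and Stochastics} 10, 2006.
\bibitem{LZ} G.~Lan and Z.~Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. \emph{Mathematical Programming} 187, 2021.
\bibitem{Le} V.~Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.
\bibitem{LN} M.~Luby and N.~Nisan. A parallel approximation algorithm for positive linear programming. In \emph{Proceedings of STOC}, 1993.
\bibitem{SV} L.~Sanit\`a and L.~Verberk. Two-stage stochastic assignment games. arXiv:2506.01509.
\bibitem{Sh} A.~Shapiro. On complexity of multistage stochastic programs. \emph{Operations Research Letters} 34, 2006.
\bibitem{SS} L.~S.~Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory} 1, 1971.
\bibitem{SwSh} C.~Swamy and D.~B.~Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. \emph{SIAM Journal on Computing} 41, 2012.
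\bibitem{ZJ} J.~Zhang and P.~Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
\end{thebibliography}

\end{document}
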